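# Safe Reinforcement Learning with Instantaneous Constraints: Only the Safe Set Matters

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which cost functions permit safe reinforcement learning (RL) in linear MDPs with instantaneous hard constraints when no safe action is known. Let $D(\epsilon)$ be the largest number of points on which the cost class realizes every pattern of "cost at most $0$" and "cost at least $\epsilon$". Regret and hard violation can both be made sublinear **if and only if** $D(\epsilon)$ is finite for every $\epsilon>0$.

Over $K$ episodes of length $H$, with feature dimension $d$ and $A$ actions, our algorithm has regret $\tilde O(\sqrt{d^3H^4K})$, whatever the cost class. Its violation is $\epsilon HK+\tilde O(dH^{5/2}\sqrt{(d^2+AD(\epsilon))K})$. A lower bound shows that the resulting dependence on $K$ is optimal, up to logarithms, for every nontrivial convex class. If the safe set belongs to a VC class, both quantities are $\tilde O(\sqrt K)$, even when the cost itself cannot be estimated. We also give a polynomial-time reduction to offline regression, which needs no confidence intervals for the cost.

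## 1 Introduction

A vehicle cannot make up for a collision by driving carefully afterwards. Instantaneous constraints capture this by requiring every action to have nonpositive cost. An agent that starts without knowing any safe action must sometimes violate the constraint. Its *hard violation* is the sum of the positive parts of its costs.

Wei, Liu and Ying (2024) studied this problem in linear MDPs. For costs in a reproducing kernel Hilbert space (RKHS), they reported regret $\tilde O(\sqrt{d^3H^4K})$ and violation $\tilde O(H\gamma_K\sqrt K)$, where $\gamma_K$ is the information gain. They sought minimal assumptions and kept the RKHS assumption so that the cost could be learned. This leaves a basic question: *what must be assumed about the cost?*

We show that the cost need not be learnable. What matters is only the number of ways in which the class can separate safe points from clearly unsafe ones.

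| Work | Cost model | Hard violation | Safety assumption |
|---|---|---|---|
| Amani et al. (2021); Roknilamouki et al. (2025) | linear | $0$ | known safe actions, geometric conditions |
| Wei et al. (2024) | RKHS | $H\gamma_K\sqrt K$ | every state has a safe action |
| **Theorem 1** | any class | $\epsilon HK+dH^{5/2}\sqrt{(d^2+AD(\epsilon))K}$ | a safe policy exists |
| **Theorem 3** (efficient) | regression error $\Gamma/m$ from $m$ samples | $\sqrt{d^3H^4K}+\sqrt{dAH^3\Gamma K}$ | a safe policy exists |

*Table 1. Logarithms are omitted. The regret is $\sqrt{d^3H^4K}$ in every row, times a margin-dependent factor in the first.*

Our contributions are the following.

- **A characterization.** One dimension decides learnability for every cost class and determines the minimax rate for every nontrivial convex class. The complexity of the class does not enter our regret bound.
- **Safety without a model of the cost.** If the safe set lies in a class of VC dimension $V$, the optimal rate is $\tilde\Theta(\sqrt{VK})$ for fixed $d,H,A$. The magnitudes of the costs may be arbitrary and the observations noisy.
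- **An efficient reduction.** Any supervised regression method can be used with $O(H\log^2K)$ calls. This gives violation $\tilde O(K^{3/4})$ for *every* bounded kernel, even when $\gamma_K$ is linear in $K$. That exponent is optimal over bounded kernels.

### 1.1 Related Work

Amani et al. (2021), Shi et al. (2023) and Roknilamouki et al. (2025) obtain zero violation with linear costs and prior knowledge of safe behavior. Zuo et al. (2026) study step-wise violation in tabular MDPs. The preprint arXiv:2612.37497 gives cancellation-free bounds for linear constrained MDPs without strict feasibility.

General cost classes have mostly been studied in bandits, through the eluder dimension (Pacchiano et al. 2024; Sridharan and Yoo 2024), convexity with small entropy (Hu et al. 2025), or online regression (Sarkar and Sinha 2026; Pandit et al. 2026). These methods estimate the cost. Bennett et al. (2023) consider VC classes of safe sets in RL, with known safe actions and an oracle that answers binary safety queries. To our knowledge, no characterization was known for hard violation.

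We use several existing ideas:

- Planning uses LSVI-UCB (Jin et al. 2020).
- Our penalty schedule is a discrete form of the exponential potential of Sinha and Vaze (2024).
- Candidate safe sets come from sample compression for partial concepts (Alon et al. 2021). They are rebuilt in epochs, as in smoothed online learning (Blanchard 2025).
- Our weights follow apple tasting (Helmbold et al. 2000) and EXP4 with its high-probability variants (Auer et al. 2002; Beygelzimer et al. 2011; Neu 2015). Their analysis uses coverability (Xie et al. 2023).
- The efficient algorithm builds on inverse gap weighting (Abe and Long 1999; Foster and Rakhlin 2020; Simchi-Levi and Xu 2022). Hu et al. (2026) study offline oracles in unconstrained RL.

## 2 Problem Formulation

We consider an episodic MDP with horizon $H$, state space $\mathcal S$ and a set $\mathcal A$ of $A$ actions. We take $\mathcal S$ countable to avoid measurability questions. No bound depends on its size. Initial states are drawn independently from an unknown distribution $\rho$, which includes the case of a fixed initial state.

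Write $z=(x,a)$. At step $h$, playing $z$ reveals a reward $r_h(z)\in[0,1]$ and a cost $G\in[-1,1]$. The cost is drawn from a fixed distribution with mean $g_h(z)$. The next state is drawn independently from $\mathbb P_h(\cdot\mid z)$.

Policies may be randomized and may depend on the history. For $f=(f_h)_{h\le H}$, write
$$\pi[f]=\mathbb E_\pi\sum_{h=1}^H f_h(z_h),\qquad V^\pi=\pi[r].$$
A policy is *safe* if $\pi[g_+]=0$.

**Assumption 1 (Feasibility).** A safe policy exists.

Some states may therefore have no safe action. Let $\pi^*$ be an optimal safe policy, with value $V^*$. If $\pi^k$ is the randomized policy used in episode $k$, define
$$\mathrm{Regret}(K)=\sum_{k=1}^K(V^*-V^{\pi^k}),\qquad \mathrm{Violation}(K)=\sum_{k=1}^K\sum_{h=1}^H g_h(z_h^k)_+ .$$
As in Wei et al. (2024), regret is a signed sum and violation allows no cancellation.

### 2.1 Linear Constrained Markov Decision Processes

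**Assumption 2.** For a known map $\phi$ into the unit ball of $\mathbb R^d$,
$$\mathbb P_h(x'\mid z)=\langle\phi(z),\mu_h(x')\rangle,\qquad r_h(z)=\langle\phi(z),\theta_{r,h}\rangle .$$
The unknown parameters satisfy $\|\theta_{r,h}\|\le\sqrt d$ and $\|\sum_xf(x)\mu_h(x)\|\le\sqrt d\,\|f\|_\infty$ for all bounded $f$.

We treat $x_1$ as the successor of a dummy pair $z_0$, with $\phi(z_0)$ a fixed unit vector and $\mu_0(x)=\rho(x)\phi(z_0)$.

A *cost class* $\mathcal G$ is any known set of functions from a set $\mathcal Y$ to $[-1,1]$. Each pair has a known descriptor $\psi_h(z)\in\mathcal Y\cup\{\bot\}$. We assume $g_h=g^{(h)}\circ\psi_h$ for an unknown $g^{(h)}\in\mathcal G$, with $g^{(h)}(\bot)=0$. Taking $\mathcal Y=\mathcal S\times\mathcal A$ and $\psi_h$ the identity gives the usual model.

**Definition.** Points $y_1,\dots,y_N$ are *$\epsilon$-shattered* if for every $s\in\{0,1\}^N$ some $g_s\in\mathcal G$ satisfies
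$$g_s(y_i)\le0\ \text{ when }s_i=0,\qquad g_s(y_i)\ge\epsilon\ \text{ when }s_i=1.$$
Let $D(\epsilon)$ be the supremum of such $N$.

This is the fat-shattering dimension at a fixed level. It is also the VC dimension of the partial concepts that label $\{g\le0\}$ by $0$, label $\{g\ge\epsilon\}$ by $1$, and are undefined elsewhere.

Throughout, $p\in(0,1/2]$ and $\iota=\log(2dHAK/p)$. The letter $C$ denotes sufficiently large absolute constants, and $\tilde O$ hides factors $C\iota^C$. Conditional expectation at the start of episode $k$ is written $\mathbb E_k$.

## 3 Algorithm

Wei et al. penalize the positive part of a pointwise lower confidence bound $\hat g$. This fails already when $D(\epsilon)\le1$. Consider $N\gg K$ equally likely states, and let the cost of a rewarding action be either the constant $1/2$ or $\frac12(1-\mathbf 1_{\{i\}})$ for some $i$. The two cases look the same until state $i$ is visited. Under the constant cost, any bound valid with probability $1-p$ thus has $\hat g(i)\le0$ with probability at least $1-p-K/N$. The penalty vanishes on most visits, although the action is always unsafe. These functions even lie in the unit ball of the kernel $\frac12(1+\mathbf 1\{i=j\})$.

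We instead draw a whole candidate safe set in each episode. A second learner, the *auditor*, searches for positive cost inside it.

**Adaptive penalty.** The outer loop uses a subroutine with a penalty parameter $Z$. After each episode, the subroutine reports an observable *charge* $\chi_k\le2H$.

> **Algorithm 1 (Penalty doubling).** Input: $R$ and $B$ with $H\le R\le B\le HK$.
>
> Start the subroutine with $Z=R/B$. Whenever the charges of the current run total at least $5B$, double $Z$ and restart the subroutine from scratch.

**Condition 1.** For each $Z\in[1/K,K]$, with probability at least $1-p/K$, a run satisfies the following for all $t\le K$, where $X_t=\sum_{k\le t}\chi_k$:
$$\mathrm{Regret}(t)+ZX_t\le R+ZB,\tag{1}$$
$$(\mathrm{Violation}(t)-\epsilon Ht)_+\le X_t+B.\tag{2}$$

By (1), a run that exhausts its budget earns more than the best safe policy. The surplus from these early, aggressive runs pays for the final run. From now on, episodes are numbered within a run.

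**Optimistic planning.** Let $f=\lambda r+f^0$, where $\lambda\in\{0,1\}$ and $f^0$ is known and bounded. Suppose $f_h\le W$ for some $W\ge1$, and $\max_af_h(x,a)\ge0$ for all $x$. Given past episodes $\tau$, the procedure $\mathrm{Plan}(f,W,\beta)$ sets $V_{H+1}=0$ and computes
$$\Lambda_h=I+\sum_\tau\phi(z_h^\tau)\phi(z_h^\tau)^\top,\qquad \sigma_h(z)=\|\phi(z)\|_{\Lambda_h^{-1}},$$
$$w_h=\Lambda_h^{-1}\sum_\tau\phi(z_h^\tau)\big[\lambda r_h(z_h^\tau)+V_{h+1}(x_{h+1}^\tau)\big],$$
$$Q_h=\min\{f_h^0+\langle w_h,\phi\rangle+\beta\sigma_h,\ (H-h+1)W\},\qquad V_h(x)=\big(\max_aQ_h(x,a)\big)_+ .$$
It returns these functions, a greedy policy, and the gaps $\Delta_h(x,a)=\max_{a'}Q_h(x,a')-Q_h(x,a)$. We also define $\Lambda_0$ and $\sigma_0$ by the same formulas. For each call, $\beta_0$ denotes the confidence radius given by Lemma 2.

**Masks.** Fix $\epsilon\in(0,1]$ and put $D=\max\{1,D(\epsilon)\}$. A *mask* for step $h$ is a set $U_h$ of flagged pairs. It is *correct at $x$* if it flags every action at $x$ with $g_h\ge\epsilon$ and none with $g_h\le0$.

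Alon et al. (2021) prove the following for any partial concept class of VC dimension at most $D$. There is a fixed reconstruction map such that, for every realizable sample of size $m$, some subsample and bit string of total length $\tilde O(D\log m)$ reconstruct a classifier that agrees with the whole sample.

Let $\ell=\tilde O(D)$ bound this length for $m\le KA$. For a set $X$ of at most $K$ states, let $\mathcal C_h(X)$ contain the empty mask and all reconstructions from at most $\ell$ arbitrarily labeled pairs in $X\times\mathcal A$ and at most $\ell$ bits. Building this family requires no cost observations. It contains a mask that is correct on all of $X$, and
$$\log|\mathcal C_h(X)|\le L:=C\ell\iota=\tilde O(D).$$

**Epochs.** For $0\le h<H$, define
$$N_h^k(w)=\|w\|/\sqrt d+\sum_{\tau<k}|\langle\phi(z_h^\tau),w\rangle| .$$
Episode $1$ opens the first epoch. If the current epoch began at $k_0$, episode $k$ opens a new one when $N_h^k(w)>2N_h^{k_0}(w)$ for some $h$ and $w$.

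> **Algorithm 2 (LSVI with Audited Masks).** Input: $Z$. Set $\theta=H\sqrt{D/(AK)}$ and $\eta=\theta/(5H)$. In episode $k$:
>
> 1. If an epoch opens, set $\mathcal C=\prod_h\mathcal C_h(\{x_h^\tau:\tau<k\})$. Reset the player's distribution $q_k$ and the auditor's distribution $q_k'$ to uniform on $\mathcal C$.
> 2. Run $\mathrm{Plan}(r,1,\beta_0)$ on all data of the run. Let $\Delta^k$ be its gaps.
> 3. For each $U\in\mathcal C$, run $\mathrm{Plan}(1-\mathbf 1_U-\Delta^k/Z,\ 2,\ \beta)$ on the data of the current epoch, with $\beta=\beta_0+\sqrt{d+L}$. Obtain $V_1^{k,U}$ and $\pi^{k,U}$.
> 4. Draw $U^k\sim q_k$ and play $\pi^{k,U^k}$. For each $h$, set
> $$b_h=\mathbf 1\{z_h^k\notin U_h^k\},\qquad m_h=q_k\{U:z_h^k\notin U_h\},\qquad \omega_h=\frac{b_h}{m_h+\theta},$$
> $$\alpha_h=q_k'\{U:z_h^k\in U_h\},\qquad Y_h=G_h^k-\epsilon .$$
> 5. Report $\chi_k=\sum_h(1-b_h+b_h\alpha_hY_h)$.
> 6. Update $q_{k+1}\propto q_ke^{\eta F_k}$ and $q'_{k+1}\propto q'_ke^{\eta F'_k}$, where
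> $$F_k(U)=V_1^{k,U}(x_1^k)-\sum_h\mathbf 1\{z_h^k\notin U_h\}\,(\omega_h\alpha_hY_h-\theta\omega_h^2),$$
> $$F_k'(U)=\sum_h\mathbf 1\{z_h^k\in U_h\}\,b_hY_h .$$

The weights $\omega_h$ do not give unbiased estimates of a policy's cost. They do not need to, because a correct mask allows only pairs with $g_h<\epsilon$. Its expected loss is therefore nonpositive under *any* nonnegative weighting. This property of instantaneous constraints lets us avoid estimating either the cost or the state distributions.

## 4 Main Results

### 4.1 Performance Guarantee

**Theorem 1.** Let Assumptions 1 and 2 hold. Let $\mathcal G$ be any cost class, let $\epsilon\in(0,1]$, and put $D=\max\{1,D(\epsilon)\}$. There is an algorithm that, with probability at least $1-p$, satisfies
$$\mathrm{Regret}(K)\le\tilde O\big(\sqrt{d^3H^4K}\big),$$
$$\mathrm{Violation}(K)\le\epsilon HK+\tilde O\Big(dH^{5/2}\sqrt{(d^2+AD)K}\Big).$$

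### 4.2 Lower Bound

Call $\mathcal G$ *flexible* if, for each $\epsilon$, every $\epsilon$-shattered set can be shattered using exactly the values $0$ and $\epsilon$. Every convex class is flexible (Appendix B.3). So is every *shape class*
$$\mathcal G_{\mathcal H}=\{g:\mathcal Y\to[-1,1]\ :\ \{g\le0\}\in\mathcal H\},$$
which restricts only the safe set.

**Theorem 2.** Suppose that $D(\epsilon)\ge8K$, or that $\mathcal G$ is flexible and $D(\epsilon)\ge8K\epsilon^2$. For every algorithm there is an instance, with $d=A=2$ and a known safe action at every state, on which
$$\mathbb E\,\mathrm{Regret}(K)+\frac2\epsilon\,\mathbb E\,\mathrm{Violation}(K)\ge\frac{HK}4 .$$

Fix $H$ and $d,A\ge2$. Let $\mathfrak M_K$ be the minimax value of $\max\{\mathbb E\,\mathrm{Regret}(K),\mathbb E\,\mathrm{Violation}(K)\}$ over instances with cost class $\mathcal G$.

**Corollary 1.**

1. For every class, $\mathfrak M_K=o(K)$ if and only if $D(\epsilon)<\infty$ for all $\epsilon>0$.
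2. Suppose $\mathcal G$ is flexible and nontrivial, meaning that $D(\cdot)$ is not identically zero. Then, for large $K$ and up to factors depending on $d,H,A$,
$$\mathfrak M_K=\tilde\Theta(K\epsilon_K),\qquad \epsilon_K=\sup\{\epsilon\le1:D(\epsilon)\ge8K\epsilon^2\}.$$

*Proof.* Whenever Theorem 2 applies, $\mathfrak M_K\ge\epsilon HK/12$. This gives necessity in part 1 and, letting $\epsilon\uparrow\epsilon_K$, the lower bound in part 2.

For the upper bounds, use Theorem 1 with $p=1/K$. If $D(\epsilon)<\infty$, then $\limsup_K\mathfrak M_K/K\le\epsilon H$. In part 2, $\epsilon_K\ge(8K)^{-1/2}$ for large $K$. If $\epsilon_K\ge1/2$ the bound is trivial. Otherwise take $\epsilon=2\epsilon_K$, for which $D(\epsilon)<32K\epsilon_K^2$. ∎

Table 2 lists three consequences. The dimensions are justified in Appendix B.3.

| Cost class | $D(\epsilon)$ | Minimax rate, up to logarithms |
|---|---|---|
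| Shape class with $\mathrm{VC}(\mathcal H)=V\ge1$ | $V$ | $\sqrt{VK}$ |
| Hölder ball of smoothness $s$ on $[0,1]^m$ | $\Theta(\epsilon^{-m/s})$ | $K^{(m+s)/(m+2s)}$ |
| Unit ball of a kernel bounded by $1$ | at most $4/\epsilon^2$ | at most $K^{3/4}$, attained by some kernel |

*Table 2.*

### 4.3 Discussion on a Computationally Efficient Extension

Algorithm 2 enumerates masks and is not computationally efficient. When the cost can be learned by regression, enumeration is unnecessary.

**Condition 2.** An oracle receives $m\le K$ independent samples $(z,G)$, with $z$ drawn from an arbitrary distribution and $\mathbb E[G\mid z]=g_h(z)$. With probability at least $1-p/(2K^2)$, it returns a $[-1,1]$-valued function $\hat g$ with $\mathbb E(\hat g(z)-g_h(z))^2\le\Gamma/m$. The number $\Gamma$ is known.

**Theorem 3.** Under Assumptions 1 and 2 and Condition 2, there is an algorithm that, with probability at least $1-p$, satisfies
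$$\mathrm{Regret}(K)\le\tilde O\big(\sqrt{d^3H^4K}\big),\qquad \mathrm{Violation}(K)\le\tilde O\big(\sqrt{d^3H^4K}+\sqrt{dAH^3\Gamma K}\big).$$
It makes $O(H\log^2K)$ oracle calls and uses $\mathrm{poly}(d,H,A,K)$ arithmetic operations and function evaluations.

For a kernel bounded by $1$, least squares over the unit ball is a convex program. Its squared error is $O(\sqrt{\iota/m})$ by the standard Rademacher bound (Bartlett and Mendelson 2002). Hence $\Gamma=O(\sqrt{K\iota})$, and the rate $K^{3/4}$ is attained efficiently. Theorem 3 is proved in Appendix B.4.

### 4.4 Proof of Theorem 1

We use four lemmas. The first converts Condition 1 into separate bounds on regret and violation.

**Lemma 1.** Under Condition 1, with probability at least $1-p$, Algorithm 1 has regret at most $3R$ and violation at most $\epsilon HK+8B(1+2\log_2K)$.

*Proof.* There are at most $K$ runs, so we may assume (1) and (2) for every run with $Z\in[1/K,K]$. Run $j\ge0$ uses $Z_j=2^jR/B\ge1/K$, and $R\le Z_jB$.

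A run whose charges reach $5B$ has regret at most $-3Z_jB$ by (1). Its regret is also at least $-HK$, so $Z_j\le K/3$. Thus every penalty stays in $[1/K,K]$, and the last index $J$ is at most $2\log_2K$.

In the last run, (2) gives $X_t\ge-B$, so its regret is at most $3Z_JB$. The total regret is at most
$$3B\Big(Z_J-\sum_{j<J}Z_j\Big)=3BZ_0=3R.$$
The charges of each run total at most $5B+2H$. Summing (2) over runs gives the violation bound. ∎

Below, "with high probability" means with failure probability at most $p/(C(HK)^C)$. We use polynomially many such events, so in a given run they hold together with probability at least $1-p/(2K)$.

**Lemma 2.** Consider up to $K$ adaptively collected episodes. Suppose each $f_h^0$ belongs to a class, fixed before these episodes, with a sup-norm $1/K$-cover of size $e^{L_0}$. Let $\beta_0=CHW\sqrt{d^2\iota+L_0}$. Let $\beta\ge\beta_0$ be bounded by a fixed polynomial in $dHAK/p$. With high probability, the following hold for every prefix of the data and every such $f$.

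(a) Suppose $u_h\le(\beta-\beta_0)\sigma_h$, and the optimal step-$h$ action values for the reward $f+u$ are at most $(H-h+1)W$ for all $h$. Then $\mathbb E\,V_1(x_1)\ge\pi[f+u]$ for every $\pi$.

(b) The excess $e_h=Q_h-f_h-\mathbb P_hV_{h+1}$ lies in $[0,2\beta\sigma_h]$. Moreover $V_h=\max_aQ_h$, and $\mathbb E\,V_1(x_1)=\pi[f+\Delta+e]$ for every $\pi$.

(c) Let $\sigma_h^k$ be the width before the $k$-th episode. Then $\sum_{k\le n}\mathbb E_k\,\sigma_h^k(z_h^k)\le C\sqrt{dn\iota}$ for all $n$ and $0\le h\le H$.

For each epoch, let $U_h^*$ be the first mask in its family that is correct at all step-$h$ states seen before the epoch. Let $E_h$ be the set of states at which $U_h^*$ is not correct. Both are determined when the epoch opens.

**Lemma 3.** A run has $n_{\rm ep}\le1+dH\log_2(\sqrt dK)$ epochs. With high probability, for every epoch, every episode $t$ in it and every $h$,
$$\sum_{\tau\le t}\mathbb P_{h-1}(E_h\mid z_{h-1}^\tau)\le L.\tag{3}$$
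Moreover, the number $n_{\rm err}$ of steps of the run at which $x_h^k$ lies in the current $E_h$ is $\tilde O(dH^2D)$.

**Lemma 4.** With high probability, the sum $\Omega$ of all weights $\omega_h$ in a run is at most $4dAHK+CH\iota/\theta$.

*Proof.* By Lemma 5 in the appendix, every policy reaches $x$ at step $h$ with probability at most $\nu_h(x)$, where $\sum_x\nu_h(x)\le2d$. Put $m(z)=q_k\{U:z\notin U_h\}$. Then
$$\mathbb E_k\,\omega_h\le\sum_Uq_k(U)\sum_{x,a}\nu_h(x)\frac{\mathbf 1\{(x,a)\notin U_h\}}{m(x,a)+\theta}=\sum_{x,a}\nu_h(x)\frac{m(x,a)}{m(x,a)+\theta}\le2dA.$$
The weights in one episode sum to at most $H/\theta$. The scalar case of Lemma 6 finishes the proof. ∎

We now verify Condition 1 for Algorithm 2. Put
$$R_0=\sqrt{d^3H^4K},\qquad B_0=dH^{5/2}\sqrt{(d^2+AD)K},$$
and let $R$ and $B$ be these quantities times a common factor $C\iota^C$. If $B>HK$, the violation bound is trivial and unconstrained LSVI-UCB proves the theorem. So assume $B\le HK$. Then $D\le K$ and $\theta\le1$, and
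$$dH^3D/\theta=\theta dAHK=dH^2\sqrt{ADK}\le B_0 .$$
Lemmas 3 and 4 therefore give
$$\frac{n_{\rm ep}HL}{\eta}+\frac{n_{\rm err}+\iota}{\theta}+\theta\Omega+\theta HK=\tilde O(B_0).\tag{4}$$

Fix $Z\in[1/K,K]$ and $t\le K$. Sums below run over $k\le t$ and $h\le H$, and $U^*$ refers to the epoch containing $k$. Write $X_t=X^{\rm flag}+X^{\rm aud}$, where
$$X^{\rm flag}=\sum_{k,h}(1-b_h),\qquad X^{\rm aud}=\sum_{k,h}b_h\alpha_hY_h .$$
Also set
$$\bar V_k=\sum_Uq_k(U)V_1^{k,U}(x_1^k),\qquad S_k=V_1^{k,U^*}(x_1^k)-\bar V_k .$$

**Regret.** We first compare the plans. Apply Lemma 2(b) to step 2, whose widths we call $\bar\sigma^k$. This gives
$$V^*-V^{\pi^k}\le\pi^k[\Delta^k]-\pi^*[\Delta^k]+\tilde O(dH)\,\pi^k[\bar\sigma^k].\tag{5}$$
By Lemma 2(c), the last terms sum to $\tilde O(R_0)$.

In step 3, the masks are fixed before the epoch's data are collected. Since $Z\ge1/K$, the possible functions $\Delta_h^k/Z$ have a $1/K$-cover of log-size $Cd^2\iota$ (Appendix B.1). So Lemma 2 applies with $L_0=L+Cd^2\iota$, and $\beta=\tilde O(H\sqrt{d^2+D})$. Part (b) gives, for every $U$,
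$$\mathbb E\,V_1^{k,U}(x_1)\le H-\pi^{k,U}\big[\mathbf 1_U+\Delta^k/Z-2\beta\sigma^k\big].\tag{6}$$

For $h<H$, put $u_h=\mathbb P_h(E_{h+1}\mid\cdot)=\langle\phi,w\rangle$, where $w=\sum_{x\in E_{h+1}}\mu_h(x)$. Put $u_H=0$. By (3), $\|w\|^2_{\Lambda_h^k}\le d+L$, so $u_h\le\sqrt{d+L}\,\sigma_h^k$. The reward of step 3 plus $u$ is at most $2$, so Lemma 2(a) applies. The safe policy $\pi^*$ can take an action flagged by $U_h^*$ only at a state in $E_h$. Hence
$$\mathbb E\,V_1^{k,U^*}(x_1)\ge H-\pi^*[\Delta^k]/Z-\rho(E_1).\tag{7}$$

Average (6) over $q_k$ and combine it with (7):
$$\frac{\pi^k[\Delta^k]-\pi^*[\Delta^k]}Z+\mathbb E_k\sum_h(1-b_h)\le\mathbb E_kS_k+\rho(E_1)+2\beta\,\pi^k[\sigma^k].$$
By (3), the terms $\rho(E_1)$ sum to at most $n_{\rm ep}L$. By Lemma 2(c) and Cauchy–Schwarz across epochs, the width terms sum to $\tilde O(\beta H\sqrt{d\,n_{\rm ep}K})=\tilde O(B_0)$. Together with (5) and Azuma's inequality, this yields
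$$\mathrm{Regret}(t)+ZX^{\rm flag}\le Z\sum_kS_k+\tilde O(R_0+ZB_0).\tag{8}$$

We next analyze the player's weights. Since $|\omega_h\alpha_hY_h-\theta\omega_h^2|\le3\omega_h\le3/\theta$, we have $\eta|F_k|\le1$. Since $m_h\omega_h\le1$,
$$\sum_Uq_k(U)F_k(U)^2\le8H^2+18H\sum_h\omega_h .$$
Applying Lemma 7 in each epoch and using (4),
$$\sum_k\Big(F_k(U^*)-\sum_Uq_k(U)F_k(U)\Big)\le\tilde O(B_0).\tag{9}$$
The identity $m_h\omega_h=b_h-\theta\omega_h$ and the bound $Y_h\le1$ give
$$\sum_k\sum_Uq_k(U)F_k(U)\le\sum_k\bar V_k-X^{\rm aud}+2\theta\Omega.\tag{10}$$

For the comparator, let $v_h=\mathbf 1\{z_h^k\notin U_h^*\}\,\omega_h\alpha_h\in[0,1/\theta]$. This is determined before $G_h^k$ is drawn. Hoeffding's lemma and Ville's inequality give, with high probability,
$$\sum_{k,h}v_h\big(G_h^k-g_h(z_h^k)\big)\le\theta\sum_{k,h}v_h^2+C\iota/\theta .$$
Also, $v_h(g_h(z_h^k)-\epsilon)\le0$ unless $x_h^k\in E_h$, in which case it is at most $1/\theta$. Since $v_h^2\le\mathbf 1\{z_h^k\notin U_h^*\}\,\omega_h^2$,
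$$\sum_kF_k(U^*)\ge\sum_kV_1^{k,U^*}(x_1^k)-(n_{\rm err}+C\iota)/\theta.\tag{11}$$
Equations (4) and (9)–(11) give $\sum_kS_k+X^{\rm aud}\le\tilde O(B_0)$. Substituting this into (8) proves (1).

**Violation.** The auditor's cumulative mean gain is exactly $X^{\rm aud}$, and $|F_k'|\le2H$. Apply Lemma 7 in each epoch, once against the empty masks and once against $U^*$. By (4),
$$X^{\rm aud}\ge\Big(\sum_kF_k'(U^*)\Big)_+-\tilde O(B_0).$$
By the definition of correctness, every $z=(x,a)$ satisfies
$$\mathbf 1\{z\in U_h^*\}\,(g_h(z)-\epsilon)\ge g_h(z)_+-\epsilon-\mathbf 1\{x\in E_h\}.$$
Azuma's inequality now gives
$$\sum_kF_k'(U^*)\ge\sum_{k,h}b_h\,g_h(z_h^k)_+-\epsilon Ht-n_{\rm err}-C\sqrt{HK\iota}.$$
The steps with $b_h=0$ contribute at most $X^{\rm flag}$ to the violation, and $X^{\rm flag}\ge0$. This proves (2).

None of the hidden factors depends on $Z$, $R$ or $B$. So Condition 1 holds, and Lemma 1 proves Theorem 1. ∎

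## 5 Conclusion

Safe RL in linear MDPs is possible exactly when the cost class has finite dimension $D(\epsilon)$ at every margin. The agent does not need to estimate the cost, and the complexity of the class affects only its violation.

Some questions remain open. Our bounds are not shown to be tight in $d$, $H$ and $A$, and for low-dimensional linear costs the violation reported by Wei et al. (2024) has smaller factors. Lemma 1 uses the fact that regret is signed, so we make no claim about regret without cancellation. Finally, our efficient algorithm needs regression, and we do not know whether a classification oracle would suffice for shape classes.

# Appendix

## A Auxiliary Lemmas

**Lemma 5.** Let $\nu_h(x)=\|\mu_{h-1}(x)\|$. Then $\mathbb P_{h-1}(x\mid z)\le\nu_h(x)$ for all $z$, and $\sum_x\nu_h(x)\le2d$.

*Proof.* The first claim is Cauchy–Schwarz. For any vector $v$, Assumption 2 with $f=\operatorname{sign}\langle v,\mu_{h-1}\rangle$ gives $\sum_x|\langle v,\mu_{h-1}(x)\rangle|\le\sqrt d\|v\|$. Averaging over a standard Gaussian $v$ gives $\sqrt{2/\pi}\sum_x\nu_h(x)\le d$. ∎

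**Lemma 6.** Let $0\preceq M_i\preceq I$ be adapted $d\times d$ matrices with conditional means $\bar M_i$. With probability at least $1-\delta$, for all $n$,
$$\sum_{i\le n}M_i\preceq2\sum_{i\le n}\bar M_i+\log(d/\delta)\,I.$$

*Proof.* We have $e^{M_i}\preceq I+2M_i$, so the logarithm of its conditional mean is at most $2\bar M_i$. By Lieb's concavity theorem, as in Tropp (2011), $\operatorname{tr}\exp\sum_{i\le n}(M_i-2\bar M_i)$ is a supermartingale starting at $d$. Apply Ville's inequality. ∎

**Lemma 7.** Run exponential weights on a finite set $\mathcal C$ from the uniform distribution, with $\eta|F_k|\le1$. For every $U'$ and every prefix of rounds,
$$\sum_k\Big(F_k(U')-\sum_Uq_k(U)F_k(U)\Big)\le\frac{\log|\mathcal C|}\eta+\eta\sum_k\sum_Uq_k(U)F_k(U)^2 .$$

*Proof.* Bound the growth of the logarithm of the total weight using $e^x\le1+x+x^2$ for $|x|\le1$. Compare the total with the weight of $U'$. ∎

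## B Proof of Technical Lemmas

### B.1 Proof of Lemma 2

All computed values lie in $[0,HW]$, and $\|w_h\|\le2HWK$. At any inverse-polynomial scale, the functions $\langle w,\phi\rangle+\beta\|\phi\|_{\Lambda^{-1}}$ with $\|w\|\le2HWK$ and $\Lambda\succeq I$ have a sup-norm cover of log-size $Cd^2\iota$. This follows by covering $w$ and $\beta^2\Lambda^{-1}$ (Jin et al. 2020, Lemma D.6). Maximization and clipping are nonexpansive, so the possible $V_{h+1}$ have a $2/K$-cover of log-size $Cd^2\iota+L_0$.

Lemma D.4 of Jin et al. concerns a fixed class of functions bounded by $M$ with an $\varepsilon$-cover of size $\mathcal N$. It states that, with probability $1-\delta$, for all $n$ and all $V$ in the class,
$$\Big\|\sum_{\tau\le n}\phi(z_h^\tau)\big(V(x_{h+1}^\tau)-\mathbb P_hV(z_h^\tau)\big)\Big\|_{\Lambda_h^{-1}}^2\le4M^2\Big(\frac d2\log(n+1)+\log\frac{\mathcal N}\delta\Big)+8n^2\varepsilon^2 .$$

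Write $\lambda r_h+\mathbb P_hV_{h+1}=\langle\phi,w\rangle$, where $\|w\|\le2HW\sqrt d$. Then $\Lambda_h(w_h-w)$ is the sum above, for $V=V_{h+1}$, minus $w$. Hence
$$|\langle w_h,\phi\rangle-\lambda r_h-\mathbb P_hV_{h+1}|\le\beta_0\sigma_h ,$$
and therefore
$$\min\{f_h+\mathbb P_hV_{h+1}+(\beta-\beta_0)\sigma_h,\ (H-h+1)W\}\le Q_h\le f_h+\mathbb P_hV_{h+1}+2\beta\sigma_h .$$

Part (a) follows by backward induction. This step is deterministic, so $u$ may depend on the data.

Since $f_h+\mathbb P_hV_{h+1}\le(H-h+1)W$, we also get $0\le e_h\le2\beta\sigma_h$. As $\max_af_h\ge0$, it follows that $V_h=\max_aQ_h$. Thus $V_h=f_h+\Delta_h+e_h+\mathbb P_hV_{h+1}$, and telescoping proves (b).

Part (c) follows from the elliptical potential bound $\sum_{k\le n}\sigma_h^k(z_h^k)^2\le2d\log(1+n)$, Cauchy–Schwarz and Azuma's inequality. ∎

### B.2 Proof of Lemma 3

**Number of epochs.** The norm $N_h^k$ is the support function of the symmetric convex body
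$$\mathcal B_k=\{v:\|v\|\le d^{-1/2}\}+\sum_{\tau<k}[-\phi(z_h^\tau),\phi(z_h^\tau)].$$
Suppose $N_h^k(w)>2N_h^{k_0}(w)$. Then the sum of the segments added since $k_0$ contains a vector $v$ with $\langle v,w\rangle>N_h^{k_0}(w)$. So $v\notin\mathcal B_{k_0}$, while $\mathcal B_k\supseteq\mathcal B_{k_0}+[-v,v]$.

By symmetry and convexity, every chord of $\mathcal B_{k_0}$ parallel to $v$ is shorter than $2\|v\|$. Adding $[-v,v]$ at least doubles each such chord, and hence the volume. All the bodies lie in the ball of radius $K$. So each $h$ triggers at most $d\log_2(\sqrt dK)$ new epochs.

**Errors before an epoch.** Fix $h$ and $k_0$. Each mask built at time $k_0$ is specified by a *code*: at most $\ell$ triples (episode, action, label) and at most $\ell$ bits. Give the empty mask a code of its own. There are at most $e^{C\ell\iota}$ codes.

Fix a code and let $T$ be its set of episodes. For $\xi\in\mathcal S^T$, let $E(\xi)$ be the error set of the mask obtained when $x_h^\tau=\xi_\tau$ for all $\tau\in T$. This set is deterministic. Put $p_\tau=\mathbb P_{h-1}(E(\xi)\mid z_{h-1}^\tau)$. Then
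$$\mathbb E\Big[\prod_{\tau\in T}\mathbf 1\{x_h^\tau=\xi_\tau\}\prod_{\tau<k_0,\ \tau\notin T}\mathbf 1\{x_h^\tau\notin E(\xi)\}\,e^{p_\tau}\Big]\le\prod_{\tau\in T}\nu_h(\xi_\tau).$$
Indeed, taken in time order, the factors have conditional means at most $\nu_h(\xi_\tau)$ and $(1-p_\tau)e^{p_\tau}\le1$, respectively.

Summing over $\xi$ gives at most $(2d)^\ell$ by Lemma 5. Apply Markov's inequality and a union bound over codes, $h$ and $k_0$. The episodes in $T$ add at most $\ell$ to the sum of the $p_\tau$. We conclude that, with high probability, every candidate mask that is correct on the past has an error set $E$ satisfying
$$\sum_{\tau<k_0}\mathbb P_{h-1}(E\mid z_{h-1}^\tau)\le C\ell\iota .$$

**Errors within an epoch.** Let $w=\sum_{x\in E_h}\mu_{h-1}(x)$. The last bound gives $N_{h-1}^{k_0}(w)\le1+C\ell\iota$. For $t$ in the epoch, the left side of (3) is at most
$$N_{h-1}^t(w)+1\le2N_{h-1}^{k_0}(w)+1\le L,$$
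provided the constant in $L$ is large enough. The conditional probabilities of all errors in the run therefore sum to at most $n_{\rm ep}HL$. The scalar case of Lemma 6 gives $n_{\rm err}\le2n_{\rm ep}HL+C\iota$. ∎

### B.3 Proof of Theorem 2

Put $M=1$ in the first case and $M=\epsilon$ in the second. Choose $N\ge8KM^2$ shattered points, with witnesses satisfying $|g_s(y_i)|\le M$.

**Hard instance.** The states are $1,\dots,N$. Every state of every episode is uniform and independent of the past. There are two actions:

- The *risky* action at state $i$ has feature $(1,0)$, reward $1$ and descriptor $y_i$.
- The *idle* action has feature $(0,1)$, reward $0$ and descriptor $\bot$.

This is a linear MDP with $\mu_h(i)=(1/N,1/N)$. Draw independent uniform patterns $s^1,\dots,s^H$ and use the cost $g_{s^h}$ at step $h$. Observed costs take values in $\{-1,1\}$.

Fix $k$ and $h$. Let $\mathcal F$ be the history before $i=x_h^k$ is drawn, including the agent's random seed. Let $P_i=\Pr(s_i^h=1\mid\mathcal F,i)$, and let $a$ indicate the risky action. The optimal safe policy earns $1/2$ per step on average. So this step contributes to the left side of the theorem at least
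$$\tfrac12-\mathbb Ea+2\,\mathbb E[as_i^h]=\tfrac12+\mathbb E[a(2P_i-1)]\ge\tfrac12-\tfrac12\mathbb E|2P_i-1|,$$
where we used $\mathbb E[2P_i-1]=0$.

A random sign of mean $m$ has KL divergence at most $m^2$ from a fair sign. Condition on the other patterns, and compare with the process whose step-$h$ costs are fair signs. The chain rule gives the mutual information bound $I(s^h;\mathcal F)\le KM^2$. The coordinates of $s^h$ are independent, so the inequalities of Pinsker and Jensen give
$$\mathbb E|2P_i-1|\le\Big(\frac2N\sum_{j=1}^NI(s_j^h;\mathcal F)\Big)^{1/2}\le\sqrt{\frac{2KM^2}N}\le\frac12 .$$
Each step contributes at least $1/4$. Some choice of patterns therefore attains the claimed bound. ∎

**Convex classes are flexible.** Let $y_1,\dots,y_N$ be $\epsilon$-shattered and let $v\in[0,\epsilon]^N$. Suppose $v$ is outside the convex hull of the vectors $(g_s(y_i))_i$. Then some vector $a$ satisfies $\sum_ia_i(g_s(y_i)-v_i)<0$ for every $s$. But for $s_i=\mathbf 1\{a_i>0\}$ every summand is nonnegative, a contradiction.

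**The dimensions in Table 2.** The shape class is immediate. For Hölder balls, disjoint bumps give the lower bound. The upper bound follows from the sup-norm entropy $O(\epsilon^{-m/s})$ (Kolmogorov and Tikhomirov 1959), since the $2^N$ witnesses are $\epsilon$-separated.

For a kernel $\mathsf k$ bounded by $1$ and a uniform pattern $s$,
$$\frac{N\epsilon}2\le\mathbb E\sum_i(2s_i-1)g_s(y_i)\le\mathbb E\Big\|\sum_i(2s_i-1)\,\mathsf k(y_i,\cdot)\Big\|\le\sqrt N,$$
so $N\le4/\epsilon^2$. The kernel $\mathbf 1\{y=y'\}$ on an infinite set has $D(\epsilon)=\lfloor\epsilon^{-2}\rfloor$.

### B.4 Proof of Theorem 3

We give a subroutine that satisfies Condition 1 with $\epsilon=0$,
$$R=\tilde O(\sqrt{d^3H^4K}),\qquad B=\tilde O(\sqrt{d^3H^4K}+\sqrt{dAH^3\Gamma K}).$$
As before, we may assume $B\le HK$, which implies $H,\Gamma\le K$. Set
$$W=1+2Z,\qquad \kappa^2=4AH\Gamma+Cd\iota,\qquad \beta=5\beta_0+8Z\kappa,$$
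where $\beta_0$ is the radius of Lemma 2 for the parameter $5W$ and $L_0=0$.

> **Algorithm 3.** Start with the penalty function $c\equiv1$. In stage $i=0,1,\dots$, let $n=2^iH$ and $f=r+Z(2-c)$.
>
> 1. Play $n$ episodes, each greedy for $\mathrm{Plan}(f,5W,\beta)$ on the earlier data of this stage. Call the policies $\pi^1,\dots,\pi^n$ and the final widths $\sigma_h$.
> 2. Run $\mathrm{Plan}(f,W,\beta_0)$ on these $n$ episodes. Let $\Delta$ be its gaps and $\hat\pi$ its greedy policy. Put $\bar\Delta=\Delta/(8Z)$.
> 3. For each $h$, play $n/H$ episodes as follows. Before step $h$, follow a uniformly chosen $\pi^j$. At step $h$, put $\eta=\kappa\sigma_{h-1}(z_{h-1})$ and give each action $a\ne\hat\pi_h(x)$ probability
> $$\frac1A\cdot\frac{\eta}{\eta+\bar\Delta_h(x,a)} .$$
> Give the remaining probability to $\hat\pi_h(x)$, and then follow $\hat\pi$. Fit $\hat g_h$ to the step-$h$ samples.
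> 4. Put $v_h=\min\{1,\kappa\sigma_h\}$. The next penalty function is
> $$c_h'=\min\{1,(\hat g_h)_++\bar\Delta_h\}+v_h .$$
>
> In every episode, report the charge $\sum_hc_h(z_h)\in[0,2H]$.

Evaluating $c'$ at all actions of a state requires $c$ only at that same state. The running time is therefore polynomial. Each run makes $O(H\log K)$ oracle calls, and there are $O(\log K)$ runs. The calls in a run all succeed with probability at least $1-p/(2K)$.

We first analyze one stage, treating an interrupted stage as if it were completed. Let
$$\mathrm{gap}(\pi)=\max_{\pi'}\pi'[f]-\pi[f],\qquad \zeta=2C\beta H\sqrt{d\iota/n},$$
where $C\ge1$ is the constant of Lemma 2(c).

**The policies played have small gaps.** Call $u$ *admissible* if $u_h\le(\beta-\beta_0)\sigma_h$ and it meets the value bound of Lemma 2(a) with parameter $5W$. The final widths are at most the earlier ones. So Lemma 2(a,b) gives, for admissible $u$, all $\pi$ and all $j$,
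$$\pi[f+u]\le\pi^j[f]+2\beta\,\pi^j[\sigma^j].$$
Averaging over $j$ and using Lemma 2(c),
$$\frac1n\sum_j\mathrm{gap}(\pi^j)\le\zeta,\qquad \pi[u]\le\mathrm{gap}(\pi)+\zeta.\tag{12}$$

The function $u=8Zv$ is admissible because $f+u\le5W$. Let $e$ be the excess of the plan in step 2. Then $u=2e$ is also admissible. Indeed, $2e\le4\beta_0\sigma$ and $f+2e\le2(f+e)$, and the optimal action values for $f+e$ are the computed ones.

Let $V_1$ be the value computed in step 2, and put $o=\mathbb E\,V_1(x_1)-\max_\pi\pi[f]\ge0$. By Lemma 2(b) and (12),
$$\pi[\Delta]\le\mathrm{gap}(\pi)+o=\pi[\Delta]+\pi[e]\le\pi[\Delta]+\tfrac12(\mathrm{gap}(\pi)+\zeta).$$
Taking $\pi=\hat\pi$ shows $o\le\zeta/2$. So for every $\pi$,
$$\pi[\Delta]\le\mathrm{gap}(\pi)+\zeta/2,\qquad \mathrm{gap}(\pi)\le2\pi[\Delta]+\zeta.\tag{13}$$

Consider a policy of step 3. By (12) and (13), its steps before $h$ contribute at most $3\zeta/2$ to $\pi[\Delta]$. By Lemma 2(c), step $h$ contributes at most $8Z\,\mathbb E\eta\le\zeta/2$. Later steps contribute nothing. Its gap is thus at most $5\zeta$, and the gaps of all episodes in the stage sum to at most $6n\zeta$.

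**The regression error transfers to every policy.** Define
$$\xi_h(x)=\max_a\Big(\big|\hat g_h(x,a)_+-g_h(x,a)_+\big|-\bar\Delta_h(x,a)\Big)_+\in[0,1].$$
Suppose $\xi=\xi_h(x)>0$, and consider a maximizing action. It shows that the mean squared regression error, given $x$ and $z_{h-1}$, is at least
$$\frac{\eta\,(\xi+\bar\Delta)^2}{A(\eta+\bar\Delta)}\ge\frac{\eta\,\xi^2}{A(\eta+\xi)} .$$
The right side is convex in $\xi\ge0$ and vanishes at $0$.

Write $\mathbb P_{h-1}\xi_h=\langle\phi,w\rangle$ with $\|w\|\le\sqrt d$, and let $\Lambda=\Lambda_{h-1}$. By Cauchy–Schwarz, $0\le\langle\phi(z_{h-1}),w\rangle\le\eta\|w\|_\Lambda/\kappa$. Given step 1, the regression samples are i.i.d. So Condition 2 and Jensen's inequality give
$$\frac{AH\Gamma}n\ge\frac\kappa{\kappa+\|w\|_\Lambda}\cdot\frac1n\sum_j\mathbb E_{\pi^j}\langle\phi(z_{h-1}),w\rangle^2 .$$
Applying Lemma 6 to the features of step 1 now yields
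$$\|w\|_\Lambda^2\le2AH\Gamma\big(1+\|w\|_\Lambda/\kappa\big)+Cd\iota .$$
If $\|w\|_\Lambda>\kappa$, the right side is at most $\kappa\|w\|_\Lambda$, a contradiction. Hence $\mathbb P_{h-1}\xi_h\le\min\{1,\kappa\sigma_{h-1}\}$. Since $\sigma_0(z_0)\le1/\sqrt n$, every policy satisfies
$$\pi[\xi]\le\pi[v]+\kappa/\sqrt n .$$

Pointwise, $g_+\le\min\{1,\hat g_++\bar\Delta\}+\xi$. Therefore
$$\pi[g_+]\le\pi[c']+\kappa/\sqrt n\qquad\text{for every }\pi.\tag{14}$$
On safe pairs, $\hat g_+\le\bar\Delta+\xi$. Using (13), and (12) with $u=8Zv$,
$$Z\pi^*[c']\le\tfrac14\pi^*[\Delta]+2Z\pi^*[v]+Z\kappa/\sqrt n\le\tfrac12\mathrm{gap}(\pi^*)+\zeta.\tag{15}$$

**Summing over stages.** Index the quantities of stage $i$ by $i$, and put $a_i=\mathrm{gap}_i(\pi^*)\ge0$. Every policy satisfies
$$V^*-V^\pi+Z\pi[c^i]=\mathrm{gap}_i(\pi)-a_i+Z\pi^*[c^i].$$
Let $t_i\le2n_i$ be the number of episodes of stage $i$ among the first $t$. Then $t_{i+1}\le2t_i$. By (15), the contribution $t_{i+1}a_i/2$ from stage $i+1$ is cancelled by $-t_ia_i$. Summing over the stages that have started, all of which have $n_i\le K$,
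$$\mathrm{Regret}(t)+Z\sum_{k\le t}\mathbb E_k\chi_k\le2ZH^2+10\sum_in_i\zeta_i=\tilde O\Big((1+Z)\sqrt{d^3H^4K}+Z\sqrt{dAH^3\Gamma K}\Big).$$
Azuma's inequality gives (1).

By (14) and $c^0\equiv1$, the conditional mean violations sum to at most $\sum_{k\le t}\mathbb E_k\chi_k+C\kappa\sqrt K$. Azuma's inequality and $\chi_k\ge0$ give (2). Lemma 1 completes the proof. ∎
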